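# The Optimal Accuracy–Confidence Trade-off for Above Threshold under Pure Differential Privacy, and How Far DiPA Programs Fall Short

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold tester reads $n$ query values online and halts at the first one it judges large. We consider testers that see only these values and are $\varepsilon$-differentially private, for $\varepsilon\le1$, when each value may change by 1 in either direction. Let $\alpha^*$ be the smallest gap between low and high values that a tester can resolve, with false alarms and misses each having probability at most $\beta\le e^{-4}$. With $L=\ln n$ and $B=\ln(1/\beta)$, we prove
$$\varepsilon\alpha^*=B+\Big(\sqrt{2L}+\sqrt B\pm O\big(\sqrt{\ln B}\big)\Big)^2 .$$
A program with two correlated thresholds attains this bound. For $\beta=n^{-k}$ with $k>0$ fixed, we also find the optimal leading constants for DiPA programs and for the Sparse Vector Technique with arbitrary threshold noise and i.i.d. query noise. Both are strictly larger.

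## 1 Introduction

Differential privacy limits what the output of an algorithm reveals about any one person. The guarantee costs accuracy, so the designer of a private program wants to know both its privacy cost and whether another program could do the same job for less.

The manuscript [1] studies the first question through **shift couplings**. Its programs are the DiPAs of [3], which are finite automata that compare noisy inputs with one stored noisy threshold. The model example is the Sparse Vector Technique (SVT), whose coupling proof pays once to move the threshold and once to move the query that crosses it. The manuscript asks how to minimize such costs, and conjectures that the best coupling gives the true cost of each program. It also proposes a two-threshold model, with "cross-couplings" between the thresholds.

We answer the second question for the task behind this model: reading $n$ values online and halting at the first large one. Let $\alpha$ be the gap between values that must be passed and values that must be caught, and let $\beta$ bound the probability of each kind of error. For pure differential privacy with $\varepsilon\le1$, $\beta=n^{-k}$ and $n\to\infty$, we show that the optimal value of $\varepsilon\alpha/\ln n$ has the following limits.

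| Class of testers | Limit | $k=1$ |
|---|---|---|
| DiPAs of any size | $2(1+\sqrt k)^2$ if $k\le\frac14$; $\ 3+6k$ if $k\ge\frac14$ | $9$ |
| SVT with any threshold noise and any i.i.d. query noise | $(\sqrt{2+2k}+\sqrt k)^2$ | $9$ |
| All online testers that see only the query values | $(\sqrt2+\sqrt k)^2+k$ | $6.83$ |

We first recall the coupling proof of SVT. Dividing the budget between its two payments produces an error term of order $\sqrt{\ln n\,\ln(1/\beta)}$. We then prove our main lower bound: this term is forced on every tester, including those with no threshold and no coupling proof. Even for fixed $\beta<1/2$, the optimum is $\varepsilon\alpha=2\ln n+\Theta(\sqrt{\ln n})$. Finally, we prove the first two rows of the table and give a two-threshold program that attains the third. Thus the DiPA model loses a constant factor on this task, while shift couplings suffice to verify an asymptotically optimal program.

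## 2 Differential Privacy

As in [1, 3], a program receives the values of sensitivity-1 queries and has no other access to the dataset.

**Definition 2.1.** Sequences $\mathtt{in},\mathtt{in}'\in\mathbb R^n$ are **adjacent** if $|\mathtt{in}_t-\mathtt{in}'_t|\le1$ for all $t$. An algorithm $A$ is **$\varepsilon$-differentially private** if $\mathbb P[A(\mathtt{in})\in E]\le e^{\varepsilon}\,\mathbb P[A(\mathtt{in}')\in E]$ for all adjacent sequences and all events $E$.

### 2.1 Threshold Testers

**Definition 2.2.** A **tester** is a randomized algorithm that reads up to $n$ inputs, answers each with $\bot$ or $\top$ before reading the next, and halts at its first $\top$. Its memory is unrestricted, and its output probabilities are measurable in the input.

**Definition 2.3.** A tester is **$(\alpha,\beta)$-accurate** if there is a level $\theta$ such that, on every input sequence, each of the following has probability at most $\beta$:

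- a **false alarm**, in which some $\mathtt{in}_t\le\theta$ is answered $\top$;
- a **miss**, in which some $\mathtt{in}_t\ge\theta+\alpha$ is answered $\bot$.

We write $\alpha^*$ for the infimum of $\alpha>0$ over all $\varepsilon$-differentially private $(\alpha,\beta)$-accurate testers.

### 2.2 Scaled Inputs

Throughout, $n\ge2$, $0<\varepsilon\le1$, $0<\beta<1/2$, and
$$L=\ln n,\qquad B=\ln(1/\beta),\qquad G=\varepsilon\alpha .$$
We work with the **scaled inputs** $q_t=\varepsilon(\mathtt{in}_t-\theta)$. Low inputs are then those at most $0$, high inputs are those at least $G$, and adjacent inputs differ by at most $\varepsilon$. We call $G$ the **gap**, and "private" means $\varepsilon$-differentially private.

**Lemma 2.4** (Group Privacy). *If $A$ is private and $\|q-q'\|_\infty\le s$, then $\mathbb P[A(q)\in E]\le e^{s+1}\,\mathbb P[A(q')\in E]$.*

*Proof.* Join $q$ to $q'$ by $\lceil s/\varepsilon\rceil$ adjacent steps, and note that $\varepsilon\lceil s/\varepsilon\rceil\le s+1$. □

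## 3 Couplings and SVT

All of our constructions draw one hidden value $X$ with density $f$. Given $X$, they answer each input $q$ with $\top$ independently, with some probability $h(q,X)$. The following is the usual shift coupling [2, 1], with a small extra allowance for the $\bot$ answers.

**Lemma 3.1** (Shift Coupling). *Let $a,b,\eta\ge0$ satisfy $2a+b+\eta\le1$. Suppose that whenever $f(X)>0$ and $|q-q'|\le\varepsilon$,*

1. $f(X)\le e^{b\varepsilon}f(X+\varepsilon)$,
2. $h(q,X)\le e^{2a\varepsilon}h(q',X+\varepsilon)$,
3. $1-h(q,X)\le e^{\eta\varepsilon/n}\big(1-h(q',X+\varepsilon)\big)$.

*Then the tester is private.*

*Proof.* The output $\bot^{t-1}\top$ has probability $\int f(X)\,h(q_t,X)\prod_{i<t}(1-h(q_i,X))\,dX$. Bound each factor by the hypotheses and change variables to $X+\varepsilon$. The output $\bot^n$ is handled in the same way. □

### 3.1 The accuracy of SVT

**Definition 3.2.** An **additive SVT** draws a real threshold $X$ and, independently, i.i.d. real variables $Z_1,\dots,Z_n$. It answers $\top$ when $q_t+Z_t\ge X$. The two distributions are arbitrary.

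A Laplace variable of **rate** $a$ has density $\frac a2e^{-a|z|}$. An exponential variable of rate $a$ has density $ae^{-az}$ on $z\ge0$. Define
$$D(L,B)=\min_{\substack{a,b>0\\2a+b\le1}}\Big(\frac La+\frac{2B}{\min(a,b)}\Big)=\begin{cases}2(\sqrt L+\sqrt B)^2&L\ge4B,\\ 3L+6B&L\le4B.\end{cases}$$
To evaluate the minimum, note that the best choice with $a\le b$ is $a=b=1/3$. For $a\ge b$, minimize $2L/(1-b)+2B/b$ over $b\le1/3$.

**Proposition 3.3.** *Let $B\ge4$. There are private additive SVTs with*

1. *Laplace noise and gap $D(L,B+O(\ln B))$;*
2. *exponential noise and gap $(\sqrt{2L+2B}+\sqrt B)^2$.*

*Proof.* Give the queries noise of rate $a$ and the threshold noise $X_0$ of rate $b$, where $2a+b=1$. Since $X+\varepsilon-q'\in[X-q,\,X-q+2\varepsilon]$, Lemma 3.1 applies to both kinds of noise with $\eta=0$.

For (1), let $\mu=\min(a,b)$, $X=L/a+\Delta+X_0$ and $G=L/a+2\Delta$. A false alarm requires $(\max_tZ_t-L/a)-X_0\ge\Delta$. A miss requires $X_0-Z_t>\Delta$ at the first high input. Each left side is a sum of two independent variables, both stochastically dominated by an exponential of rate $\mu$. So each error has probability at most $(1+\mu\Delta)e^{-\mu\Delta}$, and $\mu\Delta=B+O(\ln B)$ suffices.

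For (2), let $X=(L+B)/a+X_0$ and $G=(L+B)/a+B/b$. A false alarm has probability at most $ne^{-L-B}=\beta$, and a miss requires $X_0>B/b$. Now optimize $a$ and $b$. □

## 4 A Lower Bound for Every Tester

Fix a private tester with gap $G$. We extend it to longer streams by answering $\top$ to input $n+1$. This preserves Lemma 2.4 and the bound on misses. We will use the bound on false alarms only for the first $n$ inputs.

### 4.1 Individual Blocks

**Definition 4.1.** The input $G-u$ has **depth** $u$. The **block** $[u]^t$ consists of $t$ inputs of depth $u$. For a finite input sequence $P$, the **survival probability** $S(P)$ is the probability that all of $P$ is answered $\bot$.

Survival cannot increase when inputs are appended, and $S(P[0]^t)\le\beta$ for all $P$ and all $t\ge1$. The next lemma relates blocks of different depths.

**Lemma 4.2** (Exchange). *Let $u\ge v$, $w=(u+v)/2$, $t\ge0$ and $m\ge1$. For every $P$,*
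$$S(P[u]^t)\le S(P[u]^t[v]^m)+e^{(u-v)/2+1}\big(S(P[w]^t)-S(P[w]^{t+m})\big).$$

*Proof.* The difference $S(P[u]^t)-S(P[u]^t[v]^m)$ is the probability of halting within the last $m$ positions of $P[u]^t[v]^m$. This sequence is at distance $(u-v)/2$ from $P[w]^{t+m}$. Apply Lemma 2.4. □

**Lemma 4.3.** *For all $P$, $u\ge0$ and $t\ge1$:*

1. $S(P[u]^t)\le e^{u+1}\beta$;
2. $S(P[u]^t)\le\beta+e^{u/2+1}/t$;
3. *if $t\ge e^{u/2+8}$, then $S(P[u]^t)\le2\beta$.*

*Proof.* For (1), compare with $P[0]^t$. For the other parts, Lemma 4.2 with $v=0$ and $m=1$ gives, for each $0\le j\le t$,
$$S(P[u]^t)\le S(P[u]^j)\le\beta+e^{u/2+1}\big(S(P[u/2]^j)-S(P[u/2]^{j+1})\big).$$
Averaging over $0\le j<t$ proves (2).

For (3), average over $\lceil t/2\rceil\le j\le t$ to obtain
$$S(P[u]^t)\le\beta+2e^{-7}S(P[u/2]^{\lceil t/2\rceil}).$$
If $u\le4$, the last survival probability is at most $e^3\beta$ by (1), which suffices. If $u>4$, then $\lceil t/2\rceil\ge e^{u/4+8}$. It is then at most $2\beta$, by induction on the number of halvings that bring $u$ to at most 4. □

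### 4.2 Multiple Blocks

We will iterate Lemma 4.2 many times, so its second term must be small. For a single block, the tester could concentrate its halting time in the window $(t,t+m]$. We prevent this by choosing the depth and length of each block at random.

**Definition 4.4.** Fix $K\ge1$. For $x\ge0$ and $r>0$, the **averaged survival probability** is
$$F(x,r)=\sup_P\ \frac Kr\int_0^{r/K}S\Big(P\,[x^2+2\sigma]^{\lceil\exp(r^2/2+\sigma)\rceil}\Big)\,d\sigma .$$

**Lemma 4.5.** *Let $x>x'\ge0$ and $r>r'>0$ satisfy $r-r'\ge2/K$ and $x^2-x'^2\ge2r'/K$. Put*
$$x''=\sqrt{\tfrac{x^2+x'^2}{2}},\qquad r''=r-\tfrac1K,\qquad \Lambda=\exp\Big(\tfrac{(x^2-x'^2)-(r^2-r'^2)}2\Big).$$
*Then*
$$F(x,r)\le F(x',r')+\frac{66K\Lambda}{r'}\,F(x'',r'').$$

*Proof.* Fix $P$, and write $\omega=r/K$, $\omega'=r'/K$ and $\omega''=r''/K$. Draw $\sigma\in[0,\omega]$ and $\sigma'\in[0,\omega']$ uniformly and independently. Set
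$$u=x^2+2\sigma,\quad v=x'^2+2\sigma',\quad T=e^{r^2/2+\sigma},\quad T'=e^{r'^2/2+\sigma'},\quad t=\lceil T\rceil,\quad m=\lceil T'\rceil .$$
The hypotheses give $u\ge v$ and $1\le T'\le T$. Also,
$$e^{(u-v)/2}=\Lambda T/T',\qquad (u+v)/2=x''^2+\xi,\quad\text{where }\xi=\sigma+\sigma'.$$

Take expectations in Lemma 4.2. For each $\sigma$, the first term on the right averages over $\sigma'$ to at most $F(x',r')$, because $P[u]^t$ is an admissible prefix.

For the second term, run the tester on $P$ followed by inputs of depth $x''^2+\xi$. Let $\tau_\xi$ be its halting time minus $|P|$. The expectation of the second term is
$$\frac{e\Lambda}{\omega\omega'}\int_0^{\omega+\omega'}\!\!\int\frac T{T'}\,\mathbb P[t<\tau_\xi\le t+m]\,d\sigma\,d\xi,\tag{1}$$
where the inner integral is over those $\sigma\in[0,\omega]$ with $\xi-\sigma\in[0,\omega']$.

Fix $\xi$, so that the product $\Pi=TT'$ is constant, and fix a value $j$ of $\tau_\xi$. If $t<j\le t+m$, then
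$$T<j\le T+3T'\le4T .$$
Hence $T'\le4\Pi/j$, so $T$ lies in an interval of length $12\Pi/j$ ending at $j$. On that interval,
$$\frac T{T'}\,d\sigma=\frac{dT}{T'}\le\frac j\Pi\,dT .$$
The integral of $T/T'$ over these $\sigma$ is therefore at most 12. It is zero unless $j>t_0:=\lceil e^{r^2/2}\rceil$. So the inner integral in (1) is at most $12\,S(P[x''^2+\xi]^{t_0})$.

Finally, $\omega+\omega'\le2\omega''$ and $r''^2/2+\omega''\le r^2/2$. Substituting $\xi=2\sigma''$ and shortening the block gives
$$\int_0^{\omega+\omega'}S(P[x''^2+\xi]^{t_0})\,d\xi\le2\omega''F(x'',r'').$$
Since $\omega''\le\omega$ and $24e<66$, the lemma follows. □

We solve this recursion by lowering $x$ and $r$ at almost the same speed.

**Lemma 4.6.** *Let $B\ge4$, $\lambda=10+2\sqrt{\ln B}$ and $K=\lambda+\sqrt B$. For all $x\ge0$ and $r>0$,*
$$F(x,r)\le e^3\beta\exp\big((x-r+\lambda)^2\big).$$
*Moreover, $F(x,r)\le2\beta$ if $x\le r-4$.*

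*Proof.* Write $z=x-r+\lambda$. Three cases are immediate.

- If $x\le r-4$, then $r^2-x^2\ge16$, and Lemma 4.3(3) gives $F(x,r)\le2\beta$.
- If $r\le\lambda$, Lemma 4.3(1) gives $F(x,r)\le\beta e^{x^2+2r/K+1}\le e^3\beta e^{z^2}$.
- If $z^2\ge B$, the claimed bound exceeds 1.

Otherwise $r>\lambda$ and $\lambda-4<z<\sqrt B$, and we use induction on $\lceil Kr\rceil$. Take
$$r'=r-\lambda/2,\qquad x'=x-\lambda/2-1/r .$$
Then $r'\ge r/2$ and $x'>\lambda/2-4-1/r>0$. Also $x>r/2$, so $x^2-x'^2\ge\lambda x/2\ge2r$. Thus Lemma 4.5 applies. The induction hypothesis covers both of its terms, since $r',r''\le r-1/K$. We bound each term as a multiple of $e^3\beta e^{z^2}$.

Since $x'-r'+\lambda=z-1/r$, the first multiple is at most
$$e^{(z-1/r)^2-z^2}\le e^{-1/r}\le1-\frac1{2r}.$$

For the second, let $d=x-x''$. Since $x''\ge(x+x')/2$, we have $0\le2d\le\lambda/2+1/r$. Further,
$$\ln\Lambda=2xd-d^2-\frac{r\lambda}2+\frac{\lambda^2}8,\qquad \Big(z-d+\frac1K\Big)^2-z^2\le-2zd+d^2+3,$$
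where the inequality uses $z\le K$. As $x-z=r-\lambda>0$, the sum of these two quantities is at most
$$\Big(\frac\lambda2+\frac1r\Big)(r-\lambda)-\frac{r\lambda}2+\frac{\lambda^2}8+3\le4-\frac{3\lambda^2}8 .$$
So the second multiple is at most $(132K/r)\,e^{4-3\lambda^2/8}$. This is less than $1/(2r)$, because $K\le13B$ and $3\lambda^2/8\ge37+\ln B$. The two multiples sum to at most 1. □

### 4.3 Bounding the gap

**Theorem 4.7.** *Let $\varepsilon\le1$ and $\beta\le e^{-4}$. Every $\varepsilon$-differentially private $(\alpha,\beta)$-accurate tester satisfies $\varepsilon\alpha\ge B$ and*
$$\sqrt{\varepsilon\alpha-B}\ \ge\ \sqrt{2L}+\sqrt B-2\sqrt{\ln B}-14 .$$

*Proof.* Let $u_0=G-B+2$, and consider a constant stream of value $q\le B-2$. If $q\le0$, the tester outputs a $\top$ within $n$ steps with probability at most $\beta$. If $q>0$, comparison with the zero stream bounds this probability by $e^{q+1}\beta\le1/e$. Hence
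$$S([u]^t)\ge\tfrac12\qquad\text{for all }u\ge u_0\text{ and }t\le n.\tag{2}$$
Since $S([0]^1)\le\beta$, we have $u_0>0$. Lemma 4.3(1) then gives $1/2\le e^{u_0+1}\beta$, so $G\ge2B-4\ge B$.

Take $\lambda$ and $K$ from Lemma 4.6, and set $x=\sqrt{u_0}$ and $r=\sqrt{2L}-1/K$. Then $r^2/2+r/K\le L$, so (2) gives $F(x,r)\ge1/2$.

Because $2\beta<1/2$, Lemma 4.6 shows that $x>r-4$, so $x-r+\lambda$ is positive. The same lemma gives $(x-r+\lambda)^2\ge B-4$. Therefore $x\ge r+\sqrt B-2-\lambda$. To finish, use $x\le\sqrt{G-B}+\sqrt2$ and $1/K\le1/10$. □

The constants in Theorem 4.7 hide the square-root term unless $\beta$ is small. The term is in fact present at every nontrivial confidence level, as we prove in the appendix.

**Theorem 4.8.** *Fix $\beta<1/2$. For all sufficiently large $n$ and all $\varepsilon\le1$,*
$$\varepsilon\alpha^*\ge2L+\frac{1-2\beta}{1500}\sqrt L .$$

## 5 Program Models

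### 5.1 One-Threshold Programs

A **DiPA** [3, 1] has finitely many states and one stored real value $\mathtt x$. An input state forms $\mathtt{insample}$ by adding fresh Laplace noise to the next input. A non-input state uses the noise alone. The mean and positive rate of the noise may depend on the state.

Each state either has a single unguarded transition or branches on whether $\mathtt{insample}\ge\mathtt x$. Only input states may branch, and the two branches must have different outputs. Any transition may store $\mathtt{insample}$ in $\mathtt x$. The first transition is unguarded and does so.

A **DiPA tester** is a DiPA that is a tester once the outputs of its non-input states are discarded. It may depend arbitrarily on $n$, $\beta$ and $\varepsilon$. In particular, it may resample its threshold and use a different rate for every query.

The next two theorems, proved in the appendix, show that both parts of Proposition 3.3 are tight.

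**Theorem 5.1.** *Fix $k>0$, and let $\beta=n^{-k}$ and $\varepsilon\le1$. As $n\to\infty$, the optimal gap of a private DiPA tester is $(1+o(1))\,D(L,B)$.*

**Theorem 5.2.** *Fix $k>0$, and let $\beta=n^{-k}$ and $\varepsilon\le1$. As $n\to\infty$, the optimal gap of a private additive SVT is $(1+o(1))(\sqrt{2L+2B}+\sqrt B)^2$.*

### 5.2 Two-Threshold Programs

In SVT, the probability of $\top$ decays at rate $a<1/2$ as the input falls, so it is expensive to make false alarms rare. We add a second comparison, which takes over on low inputs and decays at a rate close to 1.

Its threshold moves *down* when the first threshold moves up. The shift that protects the $\bot$ answers then helps the second comparison succeed, and this saving offsets the cost of the shift. Both comparisons use the same query noise.

Set
$$\eta=\frac1{L+B+2},\qquad c=1-\eta,\qquad M=\ln\frac{4n}\eta .$$
Choose $a,b>0$ with $2a+b=c$ to minimize $M/a+B/b$. The minimum is $(\sqrt{2M}+\sqrt B)^2/c$.

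**Algorithm 1** (Above Threshold with Opposed Thresholds)

1. Draw $X$ from the exponential distribution of rate $b$.
2. Set $\mathtt x\leftarrow B/c+M/a+X$ and $\mathtt y\leftarrow(B+M-bX)/c$.
3. For each scaled input $q_t$:
   - Draw $Z$ from the exponential distribution of rate 1.
   - If $q_t+Z/a\ge\mathtt x$ and $q_t+Z/c\ge\mathtt y$, output $\top$ and halt.
   - Otherwise, output $\bot$.

**Theorem 5.3.** *On streams of length at most $n$, Algorithm 1 is $\varepsilon$-differentially private and $(\alpha,\beta)$-accurate with*
$$\varepsilon\alpha=\frac{(\sqrt{2M}+\sqrt B)^2+B}{1-\eta}.$$

*Proof.* Write $p=q-B/c$. Given $X$, the probability of $\top$ is $h(q,X)=e^{-\phi}$, where
$$\phi=\max(0,\phi_1,\phi_2),\qquad\phi_1=M+a(X-p),\qquad\phi_2=M-bX-cp .$$
Note that $\phi_1-\phi_2=(a+b)(X+p)$.

*Privacy.* We check the conditions of Lemma 3.1. The first is immediate. When $(q,X)$ is replaced by $(q',X+\varepsilon)$, the change in $\phi_1$ lies in $[0,2a\varepsilon]$. The change in $\phi_2$ lies in $[-2\varepsilon,(c-b)\varepsilon]$. Since $c-b=2a$, the second condition holds.

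For the third, let $\phi'$ and $h'$ be the new values. If $p\ge-X$, then $\phi=\max(0,\phi_1)\le\phi'$, so $1-h\le1-h'$.

If $p<-X$, then $\phi_1\ge M$, so both $\phi$ and $\phi'$ are at least $M$. As $\phi'\ge\phi-2\varepsilon$, we get $h'-h\le2\varepsilon e^{-M}$. Since $h'\le1/2$,
$$\frac{1-h}{1-h'}\le1+4\varepsilon e^{-M}=1+\frac{\eta\varepsilon}n .$$

*Misses.* The stated gap equals $B/c+M/a+B/b$. With probability $1-\beta$ we have $X\le B/b$. In that case every high input has $\phi_2\le\phi_1\le0$, so it cannot be answered $\bot$.

*False alarms.* Let $q\le0$, so that $p\le-B/c$. We use $\phi\ge\phi_2$ when $X\le B/c$, and $\phi\ge\phi_1\ge M+2aB/c$ otherwise. This gives
$$\mathbb E\,h(q,X)\le\int_0^{B/c}be^{-bX}e^{-M+bX-B}\,dX+e^{-bB/c}e^{-M-2aB/c}\le(B+1)e^{-M}\beta .$$
A union bound over the $n$ inputs gives at most $\eta(B+1)\beta/4\le\beta$. □

**Corollary 5.4.** *For $n\ge2$, $\varepsilon\le1$ and $\beta\le e^{-4}$,*
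$$\sqrt{\varepsilon\alpha^*-B}=\sqrt{2L}+\sqrt B\pm O(\sqrt{\ln B}),$$
*with an absolute implied constant. In this range, $\varepsilon\alpha^*=(1+o(1))\big(2L+2B+2\sqrt{2LB}\big)$ as $L+B\to\infty$. For each fixed $\beta<1/2$, $\varepsilon\alpha^*=2L+\Theta(\sqrt L)$ as $n\to\infty$.*

*Proof.* The numerator in Theorem 5.3 is $O(1/\eta)$, so the gap there is $(\sqrt{2M}+\sqrt B)^2+B+O(1)$. Also,
$$M\le L+\ln(4L+8)+\ln(1+B),$$
so $\sqrt{2M}\le\sqrt{2L}+O(1)+\sqrt{2\ln(1+B)}$. The lower bounds are Theorems 4.7 and 4.8. □

## 6 Conclusion

For online testing from query values under pure differential privacy, the square-root term produced by splitting the SVT budget is unavoidable. The DiPA model adds a further loss. At $\beta=n^{-k}$, its leading constant is larger than the optimum for every $k>0$, and the ratio tends to 3 as $k\to\infty$. Changing the noise distributions of an additive SVT cannot close the difference, but a second, correlated threshold can.

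We have treated a single $\top$ answer, with queries that may move in either direction. Our results leave open the corresponding trade-off for several $\top$ answers, and the exact coefficient of $\sqrt{\ln n}$ when $\beta$ is fixed.

## 7 Related Work

SVT originates in [8]. The textbook analysis [9] gives a gap of $16\ln(2n/\beta)$ in our units, and [11] gives $8\ln(2n/\beta)$ using exponential query noise. The budget split is optimized for variance in [12], and other noise distributions are studied in [13]. One-sided exponential noise also appears in [6, 7]. Proposition 3.3 only tunes these known algorithms.

Logarithmic lower bounds follow from packing arguments in the style of [10]. Lemma 4.3(2) is such an argument, and we claim no novelty for the leading term $2\ln n$ alone. Lower bounds for threshold testers are obtained in [4] by bounding one step and averaging over steps. A logarithmic bound for monitoring a counter under event-level privacy is proved in [5]. We know of no earlier lower bound with the mixed term $\sqrt{\ln n\,\ln(1/\beta)}$.

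DiPAs were introduced in [3], and the coupling proof of SVT is from [2]. Algorithm 1 was suggested by the conjunctive guards and cross-couplings of [1, Section 5]. There, relating two samples within one run is proposed as a way to analyze independent noise. Here the relation is built into the sampling, and no result of [1] is assumed.

## 8 Appendix

### 8.1 Proofs for section 4

*Proof of Theorem 4.8.* Let $\gamma=1-2\beta$ and $c=\gamma/1500$. Accuracy is preserved when the gap grows, so it suffices to rule out $G=2L+c\sqrt L$.

Use Definition 4.4 with $K=1$. Fix a constant $A>0$ with $2e^{1-A/2}\le\gamma/4$, and set
$$N=\Big\lceil\tfrac c2\sqrt L+A\Big\rceil,\qquad r_i=\sqrt L-2i,\qquad x_i=\sqrt{r_i^2+c\sqrt L+A-2i}\qquad(0\le i\le N).$$
For large $n$ these are well defined, with $N\le c\sqrt L$, $r_N\ge\sqrt L/2$ and $x_0^2+2r_0\le G$.

For $\sigma\in[0,r_0]$, let $v=x_0^2+2\sigma$ and $m=\lceil e^{r_0^2/2+\sigma}\rceil$. Apply Lemma 4.2 with empty prefix and $u=G$, and average over $0\le t<n$. Each halting time lies in at most $m$ of the windows $(t,t+m]$, so
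$$1-\beta\le\frac1n\sum_{t<n}S([G]^t[v]^m)+\frac mn\,e^{(G-v)/2+1}.$$
The last term is at most $2e^{1-A/2}$. Averaging over $\sigma$ gives
$$F(x_0,r_0)\ge1-\beta-\gamma/4.$$

Lemma 4.5 applies to each consecutive pair, with $\Lambda=e$. Bounding its last factor by 1 gives $F(x_i,r_i)\le F(x_{i+1},r_{i+1})+360/\sqrt L$. These $N$ losses total at most $360c<\gamma/4$.

Finally, $x_N^2-r_N^2\le-A$, so Lemma 4.3(2) gives $F(x_N,r_N)\le\beta+\gamma/4$. Altogether $\gamma\le3\gamma/4$, a contradiction. □

### 8.2 Proofs for section 5

*Proof of Theorem 5.1.* SVT with Laplace noise is a DiPA, so Proposition 3.3(1) gives the upper bound. For the lower bound, assume that $n$ is large and that $G\le3L+6B$, since otherwise $G\ge D(L,B)$ already. Let $B_0=B-3$, and note that $\frac12e^{-B_0}>10\beta$.

**Step 1: The form of the program.** Branches have distinct outputs, so a unique path leads to input $t$. When the earlier inputs are 0, input $t$ is reached with probability at least $1-\beta$.

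The state reading it cannot give a constant answer. Nor can it answer $\top$ when $\mathtt{insample}<\mathtt x$, as we see by letting $q_t\to-\infty$. Moreover, $\mathtt x$ cannot hold the noisy value of an earlier input $q_i$. If it did, letting $q_i\to-\infty$ with all other inputs 0 would make the probability of a false alarm tend to 1.

So the inputs fall into consecutive **segments**, each with its own data-independent threshold. Input $t$ in segment $j$ is answered $\top$ exactly when
$$q_t+Z_t\ge\theta_t+X_j .$$
Here the $\theta_t$ are constants, and the $Z_t$ and $X_j$ are independent centred Laplace variables of rates $a_t$ and $b_j$. On the zero stream, a false alarm occurs if $Z_t\ge\theta_t+X_j$ for any $t$. In particular, $\theta_t>0$.

**Step 2: Misses.** Consider $t-1$ zeros followed by $G$. Survival of the zeros has probability at least $1/2$ and is independent of $Z_t$. Its conditional probability is nondecreasing in $X_j$. So whenever $\theta_t+\xi+\zeta\ge G$, a miss has probability at least
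$$\tfrac12\,\mathbb P[X_j>\xi]\,\mathbb P[Z_t\le-\zeta].$$
This exceeds $\beta$ for $(\xi,\zeta)=(B_0/b_j,0)$ and for $(\xi,\zeta)=(0,B_0/a_t)$. Hence
$$G>\theta_t+\frac{B_0}{\min(a_t,b_j)}.\tag{3}$$
All rates are therefore at least $\kappa=B_0/G$, and $1/\kappa$ is bounded in terms of $k$.

**Step 3: Privacy.** Fix an output and a direction $\delta\in[-1,1]^n$. Consider the inputs $q_t=\theta_t+R\delta_t$ as $R\to\infty$, with the program fixed. The output has positive probability at $R=0$, so by Lemma 2.4 its probability is $\Omega(e^{-R})$.

Suppose the output forces
$$\sum_ta_t|Z_t|+\sum_jb_j|X_j|\ge\rho R .$$
The left side is a sum of a fixed number of independent exponentials of rate 1. So this event has probability $e^{-\rho R+o(R)}$, and we conclude that $\rho\le1$.

First take the output $\bot^n$ and all $\delta_t=1$. Each segment has some $t$ with $X_j-Z_t>R$, which contributes at least $\kappa R$. So there are at most $1/\kappa$ segments. Fix a longest one, with length $N\ge\kappa n$, threshold noise $X$ and threshold rate $b$.

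Next take an index $t$ with more than $1/\kappa$ predecessors in this segment. Their rates sum to some $A>1$. Use the output $\bot^{t-1}\top$, with $\delta_t=-1$ and all other $\delta_i=1$. Writing $X=\xi R$, this output forces a contribution of at least
$$R\big(b|\xi|+A(1-\xi)_++a_t(1+\xi)_+\big).$$
The bracket is minimized at some $\xi\in\{-1,0,1\}$, where its values are $b+2A$, $A+a_t$ and $b+2a_t$. The first two exceed 1, so
$$2a_t+b\le1.\tag{4}$$

**Step 4: False alarms.** Let $\ell=\ln(N/8)$. Suppose at least $N/4$ indices of the segment have $\theta_t\le(\ell+B_0)/a_t$. Their independent events $Z_t\ge\theta_t$ have probabilities summing to at least $e^{-B_0}$, so one of them occurs with probability at least $\frac12e^{-B_0}$. Intersecting with $X\le0$ gives a false alarm with probability above $\beta$.

Suppose instead that at least $N/4$ indices have $\theta_t\le\ell/a_t+B_0/b$. With probability at least $1/2$, one of them has $Z_t\ge\ell/a_t$. Intersecting with $X\le-B_0/b$ again gives a false alarm with probability above $\beta$.

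Thus more than $N/2$ indices satisfy
$$\theta_t>\frac{\ell}{a_t}+\frac{B_0}{\min(a_t,b)}.$$
For large $n$, one of them also satisfies (4). By (3), $G\ge D(\ell,B_0)=(1-o(1))D(L,B)$. □

*Proof of Theorem 5.2.* The upper bound is Proposition 3.3(2). For the lower bound, assume that $n$ is large and $G=O(L)$.

Let $R(\xi)=\mathbb P[X\ge\xi]$ and $H(\zeta)=\mathbb P[Z_1\ge\zeta]$. For $\ell>0$, define the quantile $x(\ell)=\sup\{\xi:R(\xi)\ge e^{-\ell}\}$, so that
$$\mathbb P[X\ge x(\ell)]\ge e^{-\ell}\ge\mathbb P[X>x(\ell)].$$
Define $z(\ell)$ from $H$ in the same way.

**Step 1: Accuracy.** If $G+z(1)<x(B-1)$, a first input of $G$ is missed with probability at least $(e-1)\beta$. If $z(L+B-2)\ge x(1)$, the zero stream causes a false alarm with probability at least $(1-1/e)(1-e^{-e^2\beta})>\beta$. Neither can happen, so
$$G\ge D_X+D_Z,\qquad D_X=x(B-1)-x(1),\qquad D_Z=z(L+B-2)-z(1).$$
Put
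$$s=L^{2/3},\qquad w=L^{1/3},\qquad b=\frac{B-2}{D_X+s},\qquad a=\frac{L+B-3}{D_Z+2s}.$$
By the Cauchy–Schwarz inequality,
$$(G+3s)(2a+b)\ge\big(\sqrt{2(L+B-3)}+\sqrt{B-2}\big)^2 .$$
It remains to show that $2a+b\le1+o(1)$.

**Step 2: Steep parts of the tails.** Walk from $x(1)$ in steps of length $s$ until passing $x(B-1)$. The walk has length at most $D_X+s$, and $R$ falls from at least $e^{-1}$ to at most $e^{1-B}$. So some step multiplies $R$ by at most $e^{-bs}$. The first such step starts at a point $\xi_0$ with
$$R(\xi_0+s)\le e^{-bs}R(\xi_0),\qquad R(\xi_0)\ge\beta .$$
The same argument for $H$, with steps of length $2s$, gives $\zeta_0$ with
$$H(\zeta_0+2s)\le e^{-2as}H(\zeta_0),\qquad H(\zeta_0)\ge\beta/n .$$
Since $b=\Omega(1)$, the interval $[\xi_0,\xi_0+s)$ has probability at least $R(\xi_0)/2$. Hence some $\xi\ge\xi_0$ has $\mathbb P[\xi\le X<\xi+1]\ge R(\xi_0)/L$.

Next, $z(L)-z(1)=O(L)$. By the pigeonhole principle, some $\ell\in[1,L-3\ln L]$ has $z(\ell+3\ln L)<z(\ell)+w$. Let $\zeta=z(\ell)$ and $m=\lfloor e^\ell L^3/2\rfloor\le n/2$. Then
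$$mH(\zeta)\ge L^2,\qquad mH(\zeta+w)\le\tfrac12 .$$

**Step 3: Privacy.** Take $m$ inputs equal to $\xi-\zeta-w$, followed by the input $\xi+1-\zeta_0$. Restricting to $\xi\le X<\xi+1$ shows that the output $\bot^m\top$ has probability at least
$$\frac{R(\xi_0)H(\zeta_0)}{2L}.$$

Now raise the first $m$ inputs by $s+w$, and lower the next one by $s+w$. If $X<\xi+s$, the first $m$ inputs are all answered $\bot$ with probability at most $e^{-L^2}$. If $X\ge\xi+s$, the next is answered $\top$ with probability at most $H(\zeta_0+2s)$. So the same output now has probability at most
$$e^{-L^2}+e^{-(2a+b)s}R(\xi_0)H(\zeta_0).$$

By Lemma 2.4, the two probabilities differ by a factor of at most $e^{s+w+1}$. Since $R(\xi_0)H(\zeta_0)\ge n^{-2k-1}$, for large $n$ this implies
$$(2a+b)s\le s+w+1+\ln(4L).$$
Thus $2a+b\le1+o(1)$. □
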